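\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{\Large{Lower Bounds on the Total Variation Distance for the Poisson Approximation under Negative Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a sum of independent Bernoulli random variables with parameters $p_i$ and mean $\lambda$, the total variation distance to the Poisson distribution with the same mean is at least $K(\lambda)\sum_i p_i^2$, where $K(\lambda)$ has order $1/(1+\lambda)$ (Barbour and Hall, 1984; Sason, 2013). We determine how this bound changes under three standard forms of negative dependence. For negatively associated summands it holds with $K(\lambda)=1/(10\lambda+20)$, which exceeds Sason's closed-form coefficient for independent summands at every $\lambda$. For negatively related summands the order $1/\lambda$ is lost: the best coefficient is asymptotic to $(2\pi)^{-1/2}\lambda^{-3/2}$ as $\lambda\to\infty$. For negatively orthant dependent summands the best coefficient is found exactly for every $\lambda$, and it equals $2e^{-2}\lambda^{-2}$ when $\lambda\geq 2$.
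\end{abstract}

\section{Introduction}

The number of occurrences of many rare events is often close to a Poisson random variable, even when the events are dependent. Upper bounds on the error are available under a wide range of dependence conditions (see Barbour et al. (1992) and Novak (2019)). Much less is known about lower bounds.

Let $X_1,\ldots,X_n$ be Bernoulli random variables with $\E(X_i)=p_i>0$. We write
\[
W\triangleq\sum_{i=1}^n X_i,\qquad V_i\triangleq W-X_i,\qquad
\lambda\triangleq\sum_{i=1}^n p_i,\qquad \lambda_2\triangleq\sum_{i=1}^n p_i^2,\qquad
\theta\triangleq\frac{\lambda_2}{\lambda}\in(0,1].
\]
Let $Z\sim\Po(\lambda)$. Its mass function is denoted by $\Pi_\lambda$, and the largest value of this function by $\Pi_\lambda^*=\Pi_\lambda(\lfloor\lambda\rfloor)$. The quantity of interest is the total variation distance
\[
\dtv(P_W,\Po(\lambda))\triangleq\frac12\sum_{k\geq0}|P_W(k)-\Pi_\lambda(k)|.
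\]
The Chen-Stein method (Chen (1975)) starts from the fact that $\E[\lambda f(Z+1)-Zf(Z)]=0$ for bounded $f$. Replacing $Z$ by $W$ for a suitable $f$ leads to a lower bound on the distance. In the next theorem, the upper bound is due to Barbour and Hall (1984). The lower bound is Corollary~1 of Sason (2013), after substitution of his optimized parameter.

\begin{theorem}\label{thm:known}
If $X_1,\ldots,X_n$ are independent, then
\begin{equation}\label{eq:known}
\widetilde K_1(\lambda)\,\lambda_2\leq \dtv(P_W,\Po(\lambda))\leq\frac{1-e^{-\lambda}}{\lambda}\,\lambda_2,
\end{equation}
where
\begin{equation}\label{eq:sason}
\widetilde K_1(\lambda)=\frac e2\Bigl(\sqrt{3\lambda+7}+\sqrt{(3+2e^{-1/2})\lambda+7}\,\Bigr)^{-2}.
\end{equation}
\end{theorem}

The coefficient \eqref{eq:sason} improves the coefficient $\frac1{32}\min\{1,\frac1\lambda\}$ of Barbour and Hall (1984). In view of the upper bound, only a constant factor can still be gained for independent summands. We ask instead how far the hypothesis of independence can be weakened.

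\begin{definition}\label{def:classes}
The Bernoulli random variables $X_1,\ldots,X_n$ are called
\begin{itemize}
\item \emph{negatively associated} (NA) if $\Cov\bigl(f(X_i: i\in S),\,g(X_i: i\notin S)\bigr)\leq0$ for every set $S\subseteq\{1,\ldots,n\}$ and all coordinatewise non-decreasing $f$ and $g$;
\item \emph{negatively related} (NR) if this inequality holds whenever $S$ has one element;
\item \emph{negatively orthant dependent} (NOD) if, for every $S$,
\[
\E\prod_{i\in S}X_i\leq\prod_{i\in S}p_i\qquad\text{and}\qquad \E\prod_{i\in S}(1-X_i)\leq\prod_{i\in S}(1-p_i);
\]
\item \emph{pairwise negatively correlated} (PNC) if $\Cov(X_i,X_l)\leq0$ for $i\neq l$.
\end{itemize}
\end{definition}

Independent variables are NA, and each of these conditions implies the next; see Joag-Dev and Proschan (1983) and Barbour et al. (1992). Negative relation is the usual hypothesis in the coupling form of the Chen-Stein method. For NR summands, Corollary~2.C.2 of Barbour et al. (1992) extends the upper bound in \eqref{eq:known} to
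\begin{equation}\label{eq:BHJ}
\dtv(P_W,\Po(\lambda))\leq\frac{1-e^{-\lambda}}{\lambda}\,\bigl(\lambda-\Var(W)\bigr).
\end{equation}
Further upper bounds of this kind appear in Daly (2015) and Daly and Johnson (2017).

Under each condition of Definition~\ref{def:classes} one has $\lambda-\Var(W)\geq\lambda_2$, with equality for independent summands. Judged by its variance, $W$ is therefore at least as far from $Z$ as in the independent case, and one might expect the lower bound in \eqref{eq:known} to persist.

\begin{definition}
For a class $\mathcal C\in\{\mathrm{NA},\mathrm{NR},\mathrm{NOD},\mathrm{PNC}\}$ and $\lambda>0$, let $K_{\mathcal C}(\lambda)$ be the largest number such that
\[
\dtv(P_W,\Po(\lambda))\geq K_{\mathcal C}(\lambda)\sum_{i=1}^n p_i^2
\]
for every $n$ and every family $X_1,\ldots,X_n$ in $\mathcal C$ with $\E(W)=\lambda$.
\end{definition}

This letter shows that the lower bound in \eqref{eq:known} holds for NA summands, and that it fails for NR summands when $\lambda$ is large. As $\lambda\to\infty$, the four coefficients behave like $\lambda^{-1}$, $\lambda^{-3/2}$, $\lambda^{-2}$ and $0$, respectively. The closest earlier work is Chapter~3 of Barbour et al. (1992), whose lower bounds for dependent summands either lose a logarithmic factor or involve higher moments of $W$. The new bounds are stated in Section~\ref{sec:results}, a use of them is outlined in Section~\ref{sec:outlook}, and they are proved in Section~\ref{sec:proofs}. Section~\ref{sec:comparison} compares them with known results.

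\section{Lower Bounds under Negative Dependence}\label{sec:results}

We begin with the class in which the known bound survives.

\begin{theorem}\label{thm:NA}
If $X_1,\ldots,X_n$ are negatively associated, then
\begin{equation}\label{eq:NA}
\dtv(P_W,\Po(\lambda))\geq\frac{1}{10\lambda+20}\sum_{i=1}^n p_i^2 .
\end{equation}
Moreover, there is an absolute constant $C$ such that every such family satisfies
\begin{equation}\label{eq:NAasym}
\dtv(P_W,\Po(\lambda))\geq\Bigl(\frac1{2\pi}-C\bigl(\theta+\lambda^{-1/4}\bigr)\Bigr)\,\theta .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proofNA}. The summands are split at random into two groups, and negative association is applied to the two partial sums.
\end{IEEEproof}

The next theorem measures what is lost when NA is weakened to NR.

\begin{theorem}\label{thm:NR}
(a) For every $\lambda>0$ and every integer $s\geq1$,
\begin{equation}\label{eq:NR}
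\frac{\pr\bigl(|Z-\lfloor\lambda\rfloor|<s\bigr)}{(s+1)(2\lambda+s)}\leq K_{\mathrm{NR}}(\lambda)\leq\frac{\Pi^*_\lambda}{\lambda}.
\end{equation}
Consequently, as $\lambda\to\infty$,
\begin{equation}\label{eq:NRasym}
K_{\mathrm{NR}}(\lambda)=\frac{1+O(\lambda^{-1/3})}{\sqrt{2\pi}\,\lambda^{3/2}}.
\end{equation}

(b) Along any sequence of negatively related families with $\theta\to0$ and $\log(1/\theta)=o(\lambda)$,
\begin{equation}\label{eq:NRlog}
\dtv(P_W,\Po(\lambda))\geq\frac{(1+o(1))\,\theta}{\sqrt{\pi\log(1/\theta)}}.
\end{equation}
For every sequence of pairs $(n,\lambda)$ with $n/\lambda\to\infty$ and $\log(n/\lambda)=o(\lambda)$, there are exchangeable negatively related families with $p_i=\lambda/n$ for which \eqref{eq:NRlog} is an asymptotic equality.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proofNR}.
\end{IEEEproof}

\begin{remark}
Part (b) applies, for example, to $p_i=n^{-1/2}$. For these marginals, the least distance has order $n^{-1/2}$ among NA families and order $(n\log n)^{-1/2}$ among NR families.
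\end{remark}

For the two weakest conditions, the best coefficient has a closed form.

\begin{theorem}\label{thm:NOD}
For every $\lambda>0$, we have $K_{\mathrm{PNC}}(\lambda)=0$ and
\begin{equation}\label{eq:NOD}
K_{\mathrm{NOD}}(\lambda)=\max_{0\leq t\leq1}\frac{t^2e^{-\lambda t}}{2}
=\begin{cases}\frac12e^{-\lambda}, & \lambda\leq2,\\[0.1cm] 2e^{-2}\lambda^{-2}, & \lambda\geq2.\end{cases}
\end{equation}
Both values are approached by exchangeable families.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proofNOD}.
\end{IEEEproof}

\begin{corollary}\label{cor:BH}
The inequality $\dtv(P_W,\Po(\lambda))\geq c\,\min\{1,\frac1\lambda\}\sum_i p_i^2$ holds with $c=\frac1{30}$ for all negatively associated families. There is no $c>0$ for which it holds for all negatively related families.
\end{corollary}
\begin{IEEEproof}
The first claim follows from \eqref{eq:NA}, since $10\lambda+20\leq30\max\{1,\lambda\}$. The second follows from \eqref{eq:NRasym}.
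\end{IEEEproof}

\begin{remark}
The proofs of Barbour and Hall (1984) and Sason (2013) separate one summand at a time from the others. By Corollary~\ref{cor:BH}, a proof of \eqref{eq:NA} must use the NA inequality for two groups that both contain several summands.
\end{remark}

\section{Outlook}\label{sec:outlook}

The bound \eqref{eq:NA} requires only the marginal probabilities. For example, let balls be thrown independently into $n$ urns with arbitrary probabilities, and let $X_i$ indicate that urn $i$ receives at least $r_i$ balls. These indicators are NA (Joag-Dev and Proschan (1983)), so \eqref{eq:NA} applies to the number of such urns, with no calculation of joint moments. For any NA family, \eqref{eq:BHJ} and \eqref{eq:NA} together determine the order of the distance whenever $\sum_{i\neq l}|\Cov(X_i,X_l)|=O(\lambda_2)$.

The best constant for NA families is not determined here. In the limit where $\lambda\to\infty$ and $\theta\to0$, it lies between $1/(2\pi)$ and $1/\sqrt{2\pi e}$ (see Section~\ref{sec:comparison}).

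\section{Proofs of the New Bounds}\label{sec:proofs}

\subsection{Preliminaries}

Write $D\triangleq\dtv(P_W,\Po(\lambda))$, $\Pi\triangleq\Pi_\lambda$ and $\Pi^*\triangleq\Pi_\lambda^*$, with $\Pi(k)=0$ for $k<0$. For a function $\phi$ on $\{0,1,\ldots\}$, let
\[
\delta(\phi)\triangleq\E\phi(W)-\E\phi(Z),\qquad \osc\phi\triangleq\sup\phi-\inf\phi .
\]
Then $|\delta(\phi)|\leq D\osc\phi$. Unbounded test functions are controlled through the tails of $Z$, in the spirit of Chapter~3 of Barbour et al. (1992). Put
\[
\nu(k)\triangleq\bigl(\Pi(k)-P_W(k)\bigr)_+,\qquad R\triangleq\sum_k|k-\lambda|\,\nu(k).
\]
Both $\nu$ and $(P_W-\Pi)_+$ have total mass $D$. Hence
\begin{equation}\label{eq:test}
\delta(\phi)\leq M_1R+M_2D\qquad\text{if } -M_1|k-\lambda|\leq\phi(k)\leq M_2\text{ for all }k\geq0 .
\end{equation}
Since $\nu\leq\Pi$, we also have, for $r>1$ and $t>0$,
\begin{equation}\label{eq:R}
R^r\leq D^{r-1}\,\E|Z-\lambda|^r,\qquad R\leq tD+\E\bigl(|Z-\lambda|-t\bigr)_+,
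\end{equation}
where the first bound is H\"older's inequality.

For a bounded function $b$ on the integers, we write the Chen-Stein operator as
\[
(\cA b)(k)\triangleq\lambda b(k)-k\,b(k-1),
\]
so that $\E(\cA b)(Z)=0$. Let $\widetilde V_i$ have the distribution of $V_i$ given $X_i=1$. Since $\E[Wb(W-1)]=\sum_i\E[X_ib(V_i)]$,
\begin{equation}\label{eq:stein}
\delta(\cA b)=\sum_{i=1}^n p_i\bigl(\E b(W)-\E b(\widetilde V_i)\bigr).
\end{equation}
For an NR family, $\widetilde V_i$ is stochastically dominated by $V_i$, and hence by $W$. Every term in \eqref{eq:stein} is then non-negative if $b$ is non-decreasing.

Finally, the \emph{exchangeable family generated by} a distribution $P$ on $\{0,\ldots,n\}$ is obtained by drawing $W$ from $P$ and placing the ones on a uniformly chosen set of size $W$. If $P$ has mean $\lambda$, then $p_i=\theta=\lambda/n$.

\subsection{Proof of Theorem~\ref{thm:NA}}\label{sec:proofNA}

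For an integer $k\geq1$, let $\beta_k\triangleq e^{-k}k^k/k!$. The sequence $\sqrt k\,\beta_k$ is increasing, because $(1+1/k)^{k+1/2}>e$. Stirling's formula, in the form given by Robbins (1955), yields
\begin{equation}\label{eq:robbins}
e^{-1/(6k)}\leq2\pi k\beta_k^2\leq1 .
\end{equation}
The following lemma will cover the case where $\theta$ is not small.

\begin{lemma}\label{lem:mad}
If the family is NA and $\lambda$ is an integer, then $\lambda_2\beta_\lambda\leq R$.
\end{lemma}
\begin{IEEEproof}
Let $W^\circ$ be a sum of independent Bernoulli variables with the same parameters $p_i$. We claim that
\begin{equation}\label{eq:hoeff}
\E g(W^\circ)\leq\lambda\beta_\lambda,\qquad\text{where } g(k)\triangleq|k-\lambda|-\beta_\lambda(k-\lambda)^2 .
\end{equation}
By Corollary~2.1 of Hoeffding (1956), for any function $g$ and fixed $n$ and $\lambda$, the maximum of $\E g(W^\circ)$ is attained at a parameter vector whose entries take at most one value other than $0$ and $1$. For such a vector, either $W^\circ=\lambda$ and \eqref{eq:hoeff} is clear, or $W^\circ-\lambda$ is distributed as $Y-k$, where $Y\sim\Bin(m,k/m)$ and $k$ is an integer with $1\leq k<m$ and $k\leq\lambda$. In the second case put $\sigma^2=k(m-k)/m$. De Moivre's formula for the mean deviation and the monotonicity of $\sqrt k\,\beta_k$ give
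\[
\E|Y-k|=2\sigma^2\,\pr(Y=k)=2\sigma^2\,\frac{\beta_k\beta_{m-k}}{\beta_m}
\leq2\sigma\sqrt k\,\beta_k\leq2\sigma\sqrt\lambda\,\beta_\lambda\leq(\sigma^2+\lambda)\beta_\lambda ,
\]
which proves \eqref{eq:hoeff}.

By Theorem~1 of Shao (2000), an NA family satisfies $\E\phi(W)\leq\E\phi(W^\circ)$ for convex $\phi$. Since $\Var(W^\circ)=\lambda-\lambda_2$ and $\E|Z-\lambda|=2\lambda\beta_\lambda$, it follows that
\[
\E|W-\lambda|\leq(2\lambda-\lambda_2)\beta_\lambda=\E|Z-\lambda|-\lambda_2\beta_\lambda .
\]
Now apply \eqref{eq:test} to $\phi(k)=-|k-\lambda|$.
\end{IEEEproof}

\medskip
\noindent\emph{Step 1: Reduction to an even mean.}
For $\lambda\leq4$, the bound \eqref{eq:NA} follows from Theorem~\ref{thm:NOD}, whose proof does not use Theorem~\ref{thm:NA}. Indeed, $\frac12e^{-\lambda}>\frac1{20}$ for $\lambda\leq2$, and $2e^{-2}\lambda^{-2}(10\lambda+20)\geq7.5\,e^{-2}>1$ for $2\leq\lambda\leq4$.

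In general, let $\lambda'=2\lceil\lambda/2\rceil$. Append $m$ independent Bernoulli variables with parameter $(\lambda'-\lambda)/m$, independent of the original family. A union of independent NA families is NA (Joag-Dev and Proschan (1983)). The enlarged family has mean $\lambda'$, and the sum of its squared parameters tends to $\lambda_2$ as $m\to\infty$. By the inequality of Le Cam (1960), applied to the new variables, its sum is within $D+4/m$ of $\Po(\lambda')$.

Since $\lambda\leq\lambda'<\lambda+2$, it is enough to prove \eqref{eq:NAasym} for even integers $\lambda$ (it is trivial for $\lambda\leq1$ if $C\geq1$), and to prove that
\begin{equation}\label{eq:goal}
D\geq\frac{\theta}{10}\qquad\text{for even integers }\lambda\geq6 .
\end{equation}
From now on $\lambda=2j$, where $j\geq1$ is an integer.

\medskip
\noindent\emph{Step 2: Random splitting.}
Fair coin tosses split $Z$ into two independent $\Po(j)$ variables, a property that characterizes the Poisson distribution (Moran (1952)). We show that the same operation splits $W$ into two parts with a definite negative dependence. Let
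\[
Q(w)\triangleq\pr\bigl(\Bin(w,\tfrac12)>j\bigr),\qquad a(w)\triangleq\pr\bigl(\Bin(w,\tfrac12)=j\bigr),
\]
with $a(w)=0$ for $w<0$. Then $Q(w+1)-Q(w)=\frac12a(w)$ and $Q(2j+1)=\frac12$. When $w$ items are split, both parts exceed $j$ with probability $(2Q(w)-1)_+$, because this event is impossible for $w\leq2j+1$, while at least one part exceeds $j$ for $w\geq2j+1$. Consequently, with $\alpha\triangleq\pr(\Po(j)>j)$ and $\beta\triangleq\beta_j$,
\begin{equation}\label{eq:poissplit}
\E Q(Z)=\alpha,\qquad \E\bigl(2Q(Z)-1\bigr)_+=\alpha^2,\qquad \E a(Z)=\beta .
\end{equation}
A result stated by Ramanujan, and proved by Szeg\H{o} (1928) and Watson (1929), says that $\pr(\Po(j)<j)+y\beta=\frac12$ for some $y\in[\frac13,\frac12]$. Thus
\begin{equation}\label{eq:alpha}
\tfrac12-\tfrac23\beta\leq\alpha\leq\tfrac12-\tfrac12\beta .
\end{equation}

For $x\in\{0,1\}^n$, let $F(x)\triangleq\pr\bigl(\sum_ix_iX_i>j\bigr)$ and $\bar x\triangleq(1-x_1,\ldots,1-x_n)$. Negative association gives
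\[
\pr\Bigl(\sum_ix_iX_i>j,\ \sum_i\bar x_iX_i>j\Bigr)\leq F(x)F(\bar x).
\]
Average over a uniform $\xi\in\{0,1\}^n$, and let $\widehat F(S)\triangleq\E\bigl[F(\xi)\prod_{i\in S}(2\xi_i-1)\bigr]$ be the Fourier--Walsh coefficients of $F$. Parseval's identity yields
\begin{equation}\label{eq:parseval}
\E\bigl(2Q(W)-1\bigr)_+\leq\E\bigl[F(\xi)F(\bar\xi)\bigr]=\sum_S(-1)^{|S|}\widehat F(S)^2 .
\end{equation}

Let $c_w(r)$ be the coefficient, on a set of size $r$, of the function $1\{x_1+\cdots+x_w>j\}$ of $w$ bits, with $c_w(r)=0$ for $r>w$. Writing $X_S=\prod_{i\in S}X_i$ and conditioning on the $X_i$, we get $\widehat F(S)=\E[X_S\,c_W(|S|)]$. As $c_w(0)=Q(w)$ and $c_w(1)=\frac12a(w-1)$,
\begin{equation}\label{eq:lowlevels}
\widehat F(\emptyset)=\E Q(W),\qquad \widehat F(\{i\})=\tfrac12\,p_i\,\E a(\widetilde V_i).
\end{equation}

The terms of odd degree at least $3$ in \eqref{eq:parseval} are non-positive and can be dropped. To bound the terms of even degree, note that Parseval's identity on $w$ bits gives
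\begin{equation}\label{eq:evenw}
\sum_{r\geq2,\ r\text{ even}}\binom wr c_w(r)^2=\frac{Q(w)+(2Q(w)-1)_+}{2}-Q(w)^2\leq\frac1{16},
\end{equation}
and that this sum vanishes for $w\leq j$. If $|S|=r\geq2$, then $\E X_S\leq\E[X_uX_v]\leq p_up_v$ for each pair $\{u,v\}\subseteq S$. By the Cauchy--Schwarz inequality,
\[
\widehat F(S)^2\leq\E[X_S]\;\E\bigl[X_S\,c_W(r)^2\bigr]
\leq\binom r2^{-1}\sum_{\{u,v\}\subseteq S}p_up_v\;\E\bigl[X_S\,c_W(r)^2\bigr].
\]
A pair with $X_uX_v=1$ lies in $\binom{W-2}{r-2}=\binom r2\binom Wr\big/\binom W2$ sets $S$ of size $r$ with $X_S=1$. Summing over $S$ and using \eqref{eq:evenw}, we obtain
\begin{equation}\label{eq:even}
\sum_{|S|\geq2,\ |S|\text{ even}}\widehat F(S)^2
\leq\frac1{16}\binom{j+1}2^{-1}\sum_{u<v}p_up_v\,\E[X_uX_v]
\leq\frac{\lambda_2^2}{16j(j+1)}=\frac{j\,\theta^2}{4(j+1)} .
\end{equation}

Define
\[
\alpha'\triangleq\frac{\alpha+\E Q(W)}{2}\in[0,1],\qquad \Gamma(w)\triangleq2\alpha'Q(w)-\bigl(2Q(w)-1\bigr)_+ .
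\]
Then $|\alpha'-\alpha|\leq D/2$, and \eqref{eq:poissplit} shows that $\delta(\Gamma)=(\E Q(W))^2-\E(2Q(W)-1)_+$. Hence \eqref{eq:parseval}, \eqref{eq:lowlevels} and \eqref{eq:even} give
\begin{equation}\label{eq:split}
\frac14\sum_{i=1}^np_i^2\bigl(\E a(\widetilde V_i)\bigr)^2-\frac{j\,\theta^2}{4(j+1)}\leq\delta(\Gamma).
\end{equation}
Note also that
\begin{equation}\label{eq:Gamma}
0\leq\Gamma(w)=\alpha'-\alpha'\bigl(1-2Q(w)\bigr)\leq\alpha'\quad(w\leq\lambda),\qquad
2\alpha'-1\leq\Gamma(w)\leq\alpha'\quad(w>\lambda).
\end{equation}

\medskip
\noindent\emph{Step 3: Removal of the conditioning.}
An individual $\widetilde V_i$ may be far from $W$ in distribution, but \eqref{eq:stein} controls the total effect of such indices. The identity
\begin{equation}\label{eq:arec}
w\,a(w-1)=2(w-j)\,a(w)
\end{equation}
shows that $a$ is non-decreasing up to $w=\lambda$ and non-increasing afterwards. Its maximum is $a^*=\binom{2j}{j}4^{-j}\leq(\pi j)^{-1/2}$, so by \eqref{eq:robbins},
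\begin{equation}\label{eq:astar}
\lambda\beta a^*\leq\frac{\sqrt2}{\pi}.
\end{equation}
Let $b(w)\triangleq a(\min\{w,\lambda\})-a^*$ and $h\triangleq\cA b$. The function $b$ is non-decreasing and $a-b$ is non-increasing. Since $\widetilde V_i$ is stochastically dominated by $W$,
\[
\E a(\widetilde V_i)\geq\E a(W)-\bigl(\E b(W)-\E b(\widetilde V_i)\bigr).
\]
The terms in \eqref{eq:stein} are non-negative, so for every $\rho\geq\max_ip_i$,
\begin{equation}\label{eq:uncond}
\sum_{i=1}^np_i^2\,\E a(\widetilde V_i)\geq\lambda_2\bigl(\beta+\delta(a)\bigr)-\rho\,\delta(h).
\end{equation}
Insert $y^2\geq2Ay-A^2$, with $A>0$, into \eqref{eq:split} and apply \eqref{eq:uncond}. This gives the main inequality
\begin{equation}\label{eq:main}
\frac{\lambda_2}{4}\bigl(2A\beta-A^2\bigr)-\frac{j\,\theta^2}{4(j+1)}\leq\delta(\Phi),
\qquad \Phi\triangleq\Gamma+\frac A2\bigl(\rho h-\lambda_2a\bigr).
\end{equation}
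By \eqref{eq:arec}, the function $h$ has the explicit form
\begin{equation}\label{eq:h}
h(w)=(\lambda-w)_+\bigl(2a(w)-a^*\bigr).
\end{equation}
In particular, for $0\leq w\leq\lambda$,
\begin{equation}\label{eq:hupper}
h(w)\leq(\lambda-w)\,a(w)\leq\sum_{v=w}^{\lambda}a(v)=1-2Q(w).
\end{equation}

\medskip
\noindent\emph{Step 4: Proof of \eqref{eq:goal}.}
Let $j\geq3$, and suppose that $D<\theta/10$. For $\lambda\geq6$,
\[
\E(Z-\lambda)^8=105\lambda^4+490\lambda^3+119\lambda^2+\lambda\leq190\lambda^4 .
\]
Lemma~\ref{lem:mad} and \eqref{eq:R} with $r=8$ give $\theta^8(\lambda\beta_\lambda^2)^4\leq190D^7$. By \eqref{eq:robbins}, it follows that
\begin{equation}\label{eq:small}
\theta<190\,(2\pi)^4e^{1/9}\cdot10^{-7}<\frac1{30},\qquad\text{and so}\qquad|\alpha'-\alpha|<\frac1{600}.
\end{equation}
Take $\rho=1$ and $A=\frac67\beta$ in \eqref{eq:main}. We have $\lambda\beta^2\geq\frac1\pi(1-\frac1{6j})$ by \eqref{eq:robbins}, and $\frac j{j+1}\leq1-\frac3{4j}$. Therefore the left-hand side of \eqref{eq:main} is at least
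\begin{equation}\label{eq:lhs}
\theta\left[\frac{12}{49\pi}\Bigl(1-\frac1{6j}\Bigr)-\frac1{120}\Bigl(1-\frac3{4j}\Bigr)\right]
\geq\frac\theta{10}\Bigl(0.696-\frac{0.07}{j}\Bigr).
\end{equation}

We next bound the oscillation of $\Phi$. Since $\beta\leq(6\pi)^{-1/2}<0.231$, \eqref{eq:alpha} and \eqref{eq:small} give $\alpha'>\frac13>\frac A2$. Together with \eqref{eq:Gamma}, \eqref{eq:h} and \eqref{eq:hupper}, this shows that $\Phi\leq\alpha'$ everywhere. Put $\omega\triangleq\frac A2\lambda a^*$, so that $\omega<0.193$ by \eqref{eq:astar}. For $0\leq w\leq\lambda$,
\[
h(w)-\lambda_2a(w)+\lambda a^*=\bigl(2\lambda-2w-\lambda_2\bigr)a(w)+wa^*\geq(2\lambda-w-\lambda_2)\,a(w)\geq0,
\]
and hence $\Phi(w)\geq-\omega$. For $w>\lambda$ we have $h(w)=0$, and hence $\Phi(w)\geq2\alpha'-1-\theta\omega$. Using \eqref{eq:alpha} and \eqref{eq:small} once more,
\[
\osc\Phi\leq\max\{\alpha'+\omega,\ 1-\alpha'+\theta\omega\}
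\leq\max\Bigl\{0.695-\frac\beta2,\ 0.663\Bigr\}\leq0.696-\frac{0.07}{j}.
\]
The last step holds because $\beta\geq1/(e\sqrt j)$ and $j\geq3$. Since $\delta(\Phi)\leq D\osc\Phi$, \eqref{eq:main} and \eqref{eq:lhs} now give $D\geq\theta/10$, a contradiction. This proves \eqref{eq:goal}, and with it \eqref{eq:NA}.

\medskip
\noindent\emph{Step 5: Proof of \eqref{eq:NAasym}.}
We may assume that $D\leq\theta$. All implied constants below are absolute. In \eqref{eq:main}, take $A=\beta$ and $\rho=(\theta\lambda)^{1/4}$; this is allowed since $p_i^4\leq p_i^2\leq\theta\lambda$. The left-hand side is then
\[
\frac{\theta}{4\pi}+O\bigl(\theta^2+\theta/\lambda\bigr).
\]
By \eqref{eq:Gamma} and \eqref{eq:alpha}, $\osc\Gamma\leq\max\{\alpha',1-\alpha'\}=\frac12+O(\theta+\lambda^{-1/2})$. By \eqref{eq:astar}, $\beta\lambda_2|\delta(a)|=O(\theta^2)$. Finally, \eqref{eq:h} and \eqref{eq:hupper} show that $-a^*|w-\lambda|\leq h(w)\leq1$. Hence \eqref{eq:test}, and \eqref{eq:R} with $r=4$, give
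\[
\delta(h)\leq a^*\theta^{3/4}(3\lambda^2+\lambda)^{1/4}+\theta=O(\theta^{3/4}),
\]
so $\beta\rho\,\delta(h)=O(\theta\lambda^{-1/4})$. Substitution into \eqref{eq:main} yields
\[
\frac\theta{4\pi}\leq\frac D2+O\bigl(\theta^2+\theta\lambda^{-1/4}\bigr),
\]
which is \eqref{eq:NAasym}. The proof of Theorem~\ref{thm:NA} is complete.

\subsection{Proof of Theorem~\ref{thm:NR}}\label{sec:proofNR}

Let $k_0=\lfloor\lambda\rfloor$. We use the following consequence of Stirling's formula, valid for $\lambda\geq2$ and $|k-\lambda|\leq\lambda/2$:
\begin{equation}\label{eq:local}
\Pi(k)=\frac1{\sqrt{2\pi\lambda}}\exp\left(-\frac{(k-\lambda)^2}{2\lambda}+O\Bigl(\frac{1+|k-\lambda|}{\lambda}+\frac{|k-\lambda|^3}{\lambda^2}\Bigr)\right).
\end{equation}

\noindent\emph{The lower bounds.}
For an NR family and an integer $k$, let $r_i(k)\triangleq\pr(W>k)-\pr(\widetilde V_i>k)$. Negative relation gives
\[
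r_i(k)\geq\pr(W>k)-\pr(V_i>k)=p_i\,\pr(\widetilde V_i=k)\geq0 .
\]
Since $\pr(\widetilde V_i=k)=\pr(W=k)+r_i(k)-r_i(k-1)$, it follows that
\begin{equation}\label{eq:r}
(1-p_i)\,r_i(k)+p_i\,r_i(k-1)\geq p_i\,\pr(W=k).
\end{equation}
Let $b_s(k)\triangleq\max\{-s,\min\{s,k-k_0\}\}$. Summing \eqref{eq:r} over $|k-k_0|<s$, we find that
\[
\E b_s(W)-\E b_s(\widetilde V_i)=\sum_{k=k_0-s}^{k_0+s-1}r_i(k)\geq p_i\,\pr(|W-k_0|<s).
\]
Together with \eqref{eq:stein} and $\lambda_2\leq\lambda$, this gives
\begin{equation}\label{eq:window}
\lambda_2\,\pr(|Z-k_0|<s)\leq\delta(\cA b_s)+\lambda D,
\end{equation}
where
\begin{equation}\label{eq:Abs}
(\cA b_s)(k)=(\lambda-k)\,b_s(k)+k\,1\{k_0-s<k\leq k_0+s\}.
\end{equation}

As $W$ and $Z$ have the same mean, subtracting $s(\lambda-k)$ from \eqref{eq:Abs} does not change $\delta(\cA b_s)$. The resulting function lies in $[-2s\lambda,\lambda]$ for $0\leq k\leq k_0$, lies in $[0,s^2+\lambda+s]$ for $k_0<k\leq k_0+s$, and vanishes for larger $k$. The right-hand side of \eqref{eq:window} is therefore at most
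\[
\bigl((2s+2)\lambda+s^2+s\bigr)D=(s+1)(2\lambda+s)D,
\]
which proves the lower bound in \eqref{eq:NR}.

For part (b), let $L=\log(1/\theta)$, so that $L\to\infty$ and $L=o(\lambda)$. Fix $\varepsilon>0$ and put
\[
s=\bigl\lceil\sqrt\lambda\,L^{-1/4}\bigr\rceil,\qquad t=(1+\varepsilon)\sqrt{2\lambda L},\qquad u=\sqrt{2L/\lambda}.
\]
Then $s\to\infty$ and $s=o(\sqrt\lambda)$, so $\pr(|Z-k_0|<s)\sim2s/\sqrt{2\pi\lambda}$ by \eqref{eq:local}. From \eqref{eq:Abs}, we have $-s|k-\lambda|\leq(\cA b_s)(k)\leq\lambda+s$. Thus \eqref{eq:window}, \eqref{eq:test} and \eqref{eq:R} yield, after division by $s$,
\begin{equation}\label{eq:logstep}
(1+o(1))\,\theta\sqrt{2\lambda/\pi}\leq\Bigl(t+\frac{2\lambda}s+1\Bigr)D+\E\bigl(|Z-\lambda|-t\bigr)_+ .
\end{equation}
Here $2\lambda/s+1=o(t)$. Also, $x_+\leq e^{ux}/u$ and $u\to0$, so
\[
\E\bigl(|Z-\lambda|-t\bigr)_+\leq\frac2u\exp\bigl(-ut+\lambda(e^u-1-u)\bigr)=\frac2u\,\theta^{1+2\varepsilon+o(1)}=o\bigl(\theta\sqrt\lambda\bigr).
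\]
Substituting into \eqref{eq:logstep} and letting $\varepsilon\to0$ proves \eqref{eq:NRlog}.

\medskip
\noindent\emph{The construction.}
We trim both tails of $\Pi$ in a way that preserves the mean. Let $n>\lambda$, $\theta=\lambda/n$ and $\eta=\theta\,\Pi^*$. Define
\[
T(k)\triangleq\lambda\bigl(\Pi(k)-\eta\bigr)_+,\qquad
\mu(k)\triangleq\frac{T(k)-T(k-1)}{\lambda-k}\quad(k\geq0,\ k\neq\lambda),
\]
and put $\mu(\lambda)=\Pi(\lambda)$ if $\lambda$ is an integer. From the identity $\lambda(\Pi(k)-\Pi(k-1))=(\lambda-k)\Pi(k)$ we get $0\leq\mu\leq\Pi$, and also
\begin{gather}
\mu(k)=\Pi(k)\qquad\text{if }\min\{\Pi(k-1),\Pi(k)\}\geq\eta,\label{eq:untouched}\\
\sum_{w\leq k}(\lambda-w)\,\mu(w)=T(k),\qquad\sum_{w\leq k}(\lambda-w)\,\Pi(w)=\lambda\Pi(k).\label{eq:telescope}
\end{gather}
For $k\geq n$ we have $\Pi(k)=\frac\lambda k\Pi(k-1)\leq\eta$, so $T(k)=0$. Moreover, $T(k_0)>0$. Hence $\mu$ is supported on $\{0,\ldots,n\}$ and has a total mass $M\in(0,1]$, and the distribution $P=\mu/M$ has mean $\lambda$.

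We claim that the exchangeable family generated by $P$ is NR. Given $X_1$ and $V_1=v$, the remaining ones occupy a uniformly chosen set of size $v$. The average of a non-decreasing function over such sets is non-decreasing in $v$. It is therefore enough to show that $\Cov(X_1,1\{V_1\leq k\})\geq0$ for $0\leq k\leq n-1$. By \eqref{eq:telescope}, this covariance equals
\[
\E\bigl[(X_1-\theta)1\{W\leq k\}\bigr]+(1-\theta)\,\pr(X_1=1,W=k+1)
=\frac{(1-\theta)(k+1)\mu(k+1)-T(k)}{nM}.
\]
It is non-negative in each of the three possible cases:
\begin{itemize}
\item If $T(k)=0$, there is nothing to prove.
\item If $T(k)>0$ and $T(k+1)>0$, then $(k+1)\mu(k+1)=\lambda\Pi(k)$ by \eqref{eq:untouched}, while $T(k)=\lambda(\Pi(k)-\theta\Pi^*)\leq(1-\theta)\lambda\Pi(k)$.
\item If $T(k)>0$ and $T(k+1)=0$, then $T(k)=(k+1-\lambda)\mu(k+1)$, and $k+1-\lambda\leq(1-\theta)(k+1)$ because $k+1\leq n$.
\end{itemize}

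It remains to estimate the distance. Since $P\geq\mu$, we have $D\leq\sum_k(\Pi(k)-\mu(k))$. By \eqref{eq:telescope},
\begin{equation}\label{eq:removed}
\sum_{k\leq k_0}(\lambda-k)\bigl(\Pi(k)-\mu(k)\bigr)=\sum_{k>k_0}(k-\lambda)\bigl(\Pi(k)-\mu(k)\bigr)=\lambda\eta .
\end{equation}

First fix $\lambda$ and let $n\to\infty$. By \eqref{eq:untouched}, $\mu(k)=\Pi(k)$ for $1\leq k\leq k_n$, where $k_n\to\infty$. Then \eqref{eq:removed} gives
\[
D\leq\eta+\frac{\lambda\eta}{k_n-\lambda}=(1+o(1))\,\frac{\Pi^*}{\lambda}\,\lambda_2 ,
\]
which proves the upper bound in \eqref{eq:NR}. Formula \eqref{eq:NRasym} follows from \eqref{eq:NR} with $s=\lceil\lambda^{1/3}\rceil$, together with \eqref{eq:local}.

Next let $L=\log(n/\lambda)\to\infty$ with $L=o(\lambda)$, and fix $\varepsilon\in(0,1)$. By \eqref{eq:local} and \eqref{eq:untouched}, eventually $\mu(k)=\Pi(k)$ for all $|k-\lambda|\leq(1-\varepsilon)\sqrt{2\lambda L}$. Then \eqref{eq:removed} gives
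\[
D\leq\frac{2\lambda\eta}{(1-\varepsilon)\sqrt{2\lambda L}}=\frac{(1+o(1))\,\theta}{(1-\varepsilon)\sqrt{\pi L}}.
\]
Letting $\varepsilon\to0$ finishes the proof of Theorem~\ref{thm:NR}.

\subsection{Proof of Theorem~\ref{thm:NOD}}\label{sec:proofNOD}

Let $\kappa$ denote the maximum in \eqref{eq:NOD}. It is attained at $t=\min\{1,2/\lambda\}$.

\medskip
\noindent\emph{The lower bound.}
For this $t$, expand the product $(1-t)^W=\prod_i\bigl((1-t)+t(1-X_i)\bigr)$, with the convention $0^0=1$. For an NOD family this gives $\E(1-t)^W\leq\prod_i(1-x_i)$, where $x_i=tp_i$. Since $(1-t)^k\in[0,1]$,
\begin{equation}\label{eq:pgf}
D\geq e^{-\lambda t}\Bigl(1-\prod_{i=1}^n(1-x_i)e^{x_i}\Bigr).
\end{equation}
Let $y_r=\sum_ix_i^r$, so that $y_2\leq y_1\leq2$. We claim that the product in \eqref{eq:pgf} is at most $1-y_2/2$. This is clear if some $x_i$ equals $1$. Otherwise $y_2<2$, and Jensen's inequality with the weights $x_i/y_1$ gives $y_{r+1}\geq y_2^r/y_1^{r-1}\geq2(y_2/2)^r$ for $r\geq1$. Hence
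\[
-\log\prod_{i=1}^n(1-x_i)e^{x_i}=\sum_{r\geq1}\frac{y_{r+1}}{r+1}\geq\sum_{r\geq1}\frac{(y_2/2)^r}{r}=-\log\Bigl(1-\frac{y_2}2\Bigr),
\]
as claimed. Since $y_2=t^2\lambda_2$, \eqref{eq:pgf} yields $D\geq\kappa\lambda_2$.

\medskip
\noindent\emph{The construction.}
Fix $\gamma>\kappa$. For $z\in[0,1)$,
\[
\gamma\sum_{k\geq0}(k+1)z^k=\frac{\gamma}{(1-z)^2}>\frac12e^{-\lambda(1-z)}=\frac12\sum_{k\geq0}\Pi(k)z^k,
\]
and the series on the left diverges at $z=1$. Its partial sums are continuous and non-decreasing in the number of terms. By compactness, every sufficiently large integer $N$ satisfies
\begin{equation}\label{eq:N}
\gamma(N+1)\geq\frac12\qquad\text{and}\qquad
\gamma\sum_{k=0}^N(k+1)z^k>\frac12\sum_{k\geq0}\Pi(k)z^k\quad\text{for all }z\in[0,1].
\end{equation}
Fix such an $N$. Let $\tau$ be the function on the integers that equals $k+1$ for $0\leq k\leq N$, then decreases linearly with slope $-1/N$ until it reaches $0$, and vanishes elsewhere. Put
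\[
J(k)\triangleq\gamma\,\tau(k)-\tfrac12\,\Pi(k)\,1\{k\leq N\}.
\]
This function has finite support and does not depend on $n$. By \eqref{eq:N},
\begin{equation}\label{eq:J}
\sum_{k\geq m}J(k)\geq0\quad\text{for all }m\geq0,\qquad\qquad\min_{0\leq z\leq1}\sum_kJ(k)z^k>0 .
\end{equation}

Let $B_n$ be the mass function of $\Bin(n,\lambda/n)$, let $\lambda_2=\lambda^2/n$, and let $\Delta$ and $\nabla$ denote the forward and backward differences. Define
\[
P\triangleq B_n-\lambda_2\nabla^2J .
\]
For large $n$, this function is supported on $\{0,\ldots,n\}$. It is then also non-negative, since $B_n(k)\to\Pi(k)>0$ on the finite support of $\nabla^2J$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_k\phi(k)P(k)=\sum_k\phi(k)B_n(k)-\lambda_2\sum_kJ(k)\,\Delta^2\phi(k)
\end{equation}
for every $\phi$. In particular, $P$ is a probability distribution with mean $\lambda$.

Consider the exchangeable family generated by $P$, and write $(k)_r=k(k-1)\cdots(k-r+1)$. The probability that $r$ given variables all equal $1$ is $\E(W)_r/(n)_r$, and the probability that they all equal $0$ is $\E(n-W)_r/(n)_r$. For $B_n$, the NOD inequalities are equalities. Also,
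\[
\Delta^2(k)_r=r(r-1)\,(k)_{r-2},\qquad \Delta^2(n-k)_r=r(r-1)\,(n-2-k)_{r-2}.
\]
By \eqref{eq:parts}, the family is therefore NOD provided that
\begin{equation}\label{eq:cond}
\sum_kJ(k)\,(k)_l\geq0\qquad\text{and}\qquad\sum_kJ(k)\,(n-2-k)_l\geq0\qquad\text{for }0\leq l\leq n-2 .
\end{equation}
The first condition follows from the first part of \eqref{eq:J}, because $(k)_l$ is non-negative and non-decreasing in $k\geq0$. For the second, put $z=1-\frac l{n-2}\in[0,1]$. Then
\[
\frac{(n-2-k)_l}{(n-2)_l}=\prod_{i=0}^{k-1}\Bigl(1-\frac l{n-2-i}\Bigr)=z^k+O\Bigl(\frac1n\Bigr),
\]
uniformly in $l$ and in $k$ belonging to the support of $J$. By the second part of \eqref{eq:J}, the second condition holds for all $l$ once $n$ is large.

To estimate the distance, expand the generating function of $B_n$ in the algebra of absolutely summable power series:
\[
\Bigl(1-\frac{\lambda(1-z)}n\Bigr)^n=e^{-\lambda(1-z)}\Bigl(1-\frac{\lambda_2}2(1-z)^2+O(n^{-2})\Bigr).
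\]
Thus $B_n=\Pi-\frac12\lambda_2\nabla^2\Pi+O(n^{-2})$ in $\ell^1$, as in Deheuvels and Pfeifer (1986), and so
\[
P-\Pi=-\lambda_2\,\nabla^2\Bigl(\gamma\tau+\tfrac12\,\Pi\,1\{\,\cdot>N\}\Bigr)+O(n^{-2}).
\]
Since $\|\nabla^2\tau\|_1=2+2/N$, we conclude that
\begin{equation}\label{eq:NODupper}
\limsup_{n\to\infty}\frac D{\lambda_2}\leq\gamma\Bigl(1+\frac1N\Bigr)+\pr(Z>N).
\end{equation}
Letting $N\to\infty$ and then $\gamma\downarrow\kappa$ proves \eqref{eq:NOD}.

For the family to be PNC, only the case $l=0$ of \eqref{eq:cond} is needed. It holds for any $\gamma>0$ as soon as $\gamma(N+1)\geq\frac12$. Hence \eqref{eq:NODupper} gives $K_{\mathrm{PNC}}(\lambda)=0$, and Theorem~\ref{thm:NOD} is proved.

\section{A Comparison with Known Results}\label{sec:comparison}

We first compare Theorem~\ref{thm:NA} with the bounds for independent summands. The triangle inequality in the plane, applied to \eqref{eq:sason}, gives
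\[
\frac1{\widetilde K_1(\lambda)}\geq\frac2e\Bigl(\sqrt3+\sqrt{3+2e^{-1/2}}\,\Bigr)^2\lambda+\frac{56}e>10.53\,\lambda+20.6 .
\]
Hence \eqref{eq:NA} is stronger than the lower bound in Theorem~\ref{thm:known} for every $\lambda$, under a weaker hypothesis. Sason (2013) also gives a numerically optimized coefficient, and Barbour et al. (1992, Remark~3.2.2) state the coefficient $\frac1{14}\min\{1,\frac1\lambda\}$. Both assume independence, and both are larger than the coefficient in \eqref{eq:NA} for small $\lambda$. Table~\ref{tab:values} shows how the classes separate as $\lambda$ grows.

\begin{table}[ht]
\caption{Coefficients of $\theta=\frac1\lambda\sum_i p_i^2$ (rounded)}
\label{tab:values}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $\lambda=10$ & $\lambda=100$ & $\lambda=10^4$\\ \hline
Independent: lower bound $\lambda\widetilde K_1(\lambda)$ & $0.079$ & $0.093$ & $0.095$\\
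NA: lower bound from \eqref{eq:NA} & $0.083$ & $0.098$ & $0.100$\\
NR: upper bound on $\lambda K_{\mathrm{NR}}(\lambda)$ from \eqref{eq:NR} & $0.125$ & $0.040$ & $0.004$\\
NOD: exact value of $\lambda K_{\mathrm{NOD}}(\lambda)$ & $0.027$ & $0.0027$ & $0.000027$
\end{tabular}
\end{table}

For independent summands with $\lambda\to\infty$ and $\max_ip_i\to0$, Deheuvels and Pfeifer (1986) showed that the distance is asymptotic to $\theta/\sqrt{2\pi e}$. In this limit, the bounds reported by Sason (2013) fall short of the true value by a factor of about $2.55$. The bound \eqref{eq:NAasym} falls short by the factor $\sqrt{2\pi/e}\approx1.52$, and it holds for all NA families.

Some dependent families were already covered by Theorem~\ref{thm:known}. If the generating polynomial of $W$ has only real zeros, as it does for the strongly Rayleigh measures of Borcea et al. (2009), then $W$ is distributed as a sum of independent Bernoulli variables. In that case \eqref{eq:known} holds with $\lambda-\Var(W)$ in place of $\lambda_2$.

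No such replacement is possible in Theorem~\ref{thm:NA}. To see this, fix $t>0$ and condition $\Bin(m^2,1/m)$ to lie within $t\sqrt m$ of $m$. This distribution is ultra log-concave of order $m^2$, so the exchangeable family that it generates is NA by Theorem~2.7 of Pemantle (2000). Let $G$ be a standard normal variable with density $\varphi$. As $m\to\infty$, the central limit theorem gives $\lambda=m+o(\sqrt m)$, and so both $\Bin(m^2,1/m)$ and $\Po(\lambda)$ are within $o(1)$ of $\Po(m)$. It follows that
\[
\dtv(P_W,\Po(\lambda))\to\pr(|G|>t),\qquad 1-\frac{\Var(W)}\lambda\to\frac{2t\varphi(t)}{\pr(|G|\leq t)}.
\]
The ratio of these limits tends to $0$ as $t\to\infty$.

Finally, the lower bounds for dependent summands in Chapter~3 of Barbour et al. (1992) are expressed through the gap between the mean and the variance of $W$. Those that use only these two moments lose a logarithmic factor, and the preceding example shows that some such loss is unavoidable even for NA families. Those that avoid the loss require information on the fourth cumulant. When the bound is expressed through $\sum_ip_i^2$, Theorem~\ref{thm:NA} shows that no logarithmic factor and no moment condition is needed under negative association. Under negative relation, and in the range of Theorem~\ref{thm:NR}(b), the worst-case loss is asymptotically $\sqrt{\pi\log(1/\theta)}$.

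\section*{References}
{\footnotesize\noindent
Barbour, A.D., Hall, P., 1984. On the rate of Poisson convergence. Mathematical Proceedings of the Cambridge Philosophical Society~95, 473--480.\\
Barbour, A.D., Holst, L., Janson, S., 1992. Poisson Approximation. Oxford University Press.\\
Borcea, J., Br\"and\'en, P., Liggett, T.M., 2009. Negative dependence and the geometry of polynomials. Journal of the American Mathematical Society~22, 521--567.\\
Chen, L.H.Y., 1975. Poisson approximation for dependent trials. Annals of Probability~3, 534--545.\\
Daly, F., 2015. Negative dependence and stochastic orderings. arXiv:1504.06493.\\
Daly, F., Johnson, O., 2017. Relaxation of monotone coupling conditions: Poisson approximation and beyond. arXiv:1706.04064.\\
Deheuvels, P., Pfeifer, D., 1986. A semigroup approach to Poisson approximation. Annals of Probability~14, 663--676.\\
Hoeffding, W., 1956. On the distribution of the number of successes in independent trials. Annals of Mathematical Statistics~27, 713--721.\\
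Joag-Dev, K., Proschan, F., 1983. Negative association of random variables, with applications. Annals of Statistics~11, 286--295.\\
Le Cam, L., 1960. An approximation theorem for the Poisson binomial distribution. Pacific Journal of Mathematics~10, 1181--1197.\\
Moran, P.A.P., 1952. A characteristic property of the Poisson distribution. Proceedings of the Cambridge Philosophical Society~48, 206--207.\\
Novak, S.Y., 2019. Poisson approximation. arXiv:1901.01847.\\
Pemantle, R., 2000. Towards a theory of negative dependence. Journal of Mathematical Physics~41, 1371--1390.\\
Robbins, H., 1955. A remark on Stirling's formula. American Mathematical Monthly~62, 26--29.\\
Sason, I., 2013. Improved lower bounds on the total variation distance for the Poisson approximation. Statistics and Probability Letters~83, 2422--2431.\\
Shao, Q.-M., 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables. Journal of Theoretical Probability~13, 343--356.\\
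Szeg\H{o}, G., 1928. \"Uber einige von S. Ramanujan gestellte Aufgaben. Journal of the London Mathematical Society~3, 225--232.\\
Watson, G.N., 1929. Theorems stated by Ramanujan (V): approximations connected with $e^x$. Proceedings of the London Mathematical Society (2)~29, 293--308.
}

\end{document}
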